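\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\XX}{\mathbf X}
\newcommand{\KK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\de}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Equal-weight Monte Carlo integration on the torus using a stationary Hermitian determinantal point pattern: optimality of the rate $N^{-1-1/d}$}
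\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dirichlet determinantal point process (DPP) of Coeurjolly, Mazoyer and Amblard integrates periodic functions of Sobolev regularity $s$ on $[0,1]^d$ with variance $\cO(N^{-1-(2s\wedge1)/d})$. We compare it with other DPPs with a Hermitian kernel on the torus, keeping the equal-weight estimator. We prove that this rate is optimal among those whose law is translation invariant, and among those with exactly $N$ points whose first two intensity functions are translation invariant. In both classes we find the exact asymptotics of the smallest variance for each nonconstant integrand in $\mathcal H^{1/2}$. We then determine how much invariance is needed when the number of points is random. The lower bound on the rate holds as soon as the intensity functions are invariant up to order $CN^{1/(d\vee2)}$, and this exponent is sharp. For every fixed $m$, we construct DPPs that are invariant up to order $m$ and reach the rate $N^{-1-2(s\wedge1)/d}$, with a number of points that is deterministic outside an event of superpolynomially small probability.
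\end{abstract}

\section*{Introduction}

This paper asks how accurately $\mu(f)=\int_{[0,1]^d}f(u)\de u$ can be estimated by averaging $f$ over a determinantal point process (DPP) that favours no location. Throughout, the cube is viewed as a torus, kernels are Hermitian, and all nodes receive the same weight.

Our starting point is the work of Coeurjolly, Mazoyer and Amblard \cite{CMA}. They look for one design that can be reused for many integrands, including functions of a few coordinates, and for this reason they choose a translation invariant model. Their Dirichlet DPP is the projection DPP on a box of $N$ Fourier frequencies. Its variance is $\cO(N^{-1-(2s\wedge1)/d})$ on the Sobolev space $\mathcal H^s$. The rate therefore stops improving at $s=1/2$, and it is no better for functions of one coordinate. They describe the second fact as the cost of a reusable design, without a lower bound, and they ask whether a DPP adapted to $f$ could be faster.

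Two rates dominate the literature. The rate $N^{-1-1/d}$ was obtained by Bardenet and Hardy \cite{BH} for orthogonal polynomial ensembles, and by Tran, Gupta and Ghosh \cite{TGG} for spectral DPPs on manifolds. The faster rate $N^{-1-2/d}$ was obtained by Lemoine and Bardenet \cite{LB} for Bergman ensembles on complex manifolds; see also \cite{Kor}. Tran, Gupta, Bardenet and Ghosh \cite{TGBG} reach $N^{-1-2s/d}$ for $s\le1$ with wavelet DPPs, a family that includes stratified sampling. The benchmark for these results is Bakhvalov's worst-case bound \cite{Bak}, of order $N^{-1-2s/d}$. It does not explain a saturation at $N^{-1-1/d}$, and it says nothing about a given integrand. Extremal problems over stationary DPPs have been solved for other criteria by Borodin and Serfaty \cite{BS} and by Biscio and Lavancier \cite{BL}, assuming that the \emph{kernel} is translation invariant. This is a real restriction. The Ginibre process, which is the local model of Bergman ensembles, has an invariant law in the plane but no invariant kernel.

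We show that on the torus, stationarity of the \emph{law} forces the slower rate. Call a DPP $m$-stationary if its first $m$ intensity functions are translation invariant. Our results are the following.
\begin{itemize}
\item A stationary DPP has a Fourier kernel. So does a $2$-stationary DPP with a bounded number of points (Theorem~\ref{thm:rigid}).
\item If $f\in\mathcal H^{1/2}$ has frequencies spanning a space of dimension $\iota\ge1$, the smallest variance over these DPPs is equivalent to an explicit constant times $N^{-1-1/\iota}$ (Theorem~\ref{thm:wulff}). Hence, when $\iota=d$, no stationary DPP improves the rate of \cite{CMA}, even one designed for $f$.
\item For an arbitrary number of points with mean $N\ge1$, the lower bound on the rate holds for all $m$-stationary DPPs with $m\ge CN^{1/(d\vee2)}$ (Theorem~\ref{thm:lower}).
\item This exponent cannot be lowered. Moreover, for each fixed $m$, some $m$-stationary DPPs reach $N^{-1-2(s\wedge1)/d}$, the best rate available to a $2$-stationary DPP (Theorem~\ref{thm:examples}).
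\end{itemize}

Section~\ref{sec:back} fixes notation. Section~\ref{sec:rigid} describes stationary DPPs, Section~\ref{sec:MC} gives the lower bounds, and Section~\ref{sec:ex} presents the examples. Proofs are gathered in Appendix~\ref{sec:proofs}.

\section{Background and notation}\label{sec:back}

\subsection{Determinantal point processes}

Let $B=\RR^d/\ZZ^d$ and $e_k(x)=e^{2\pi\ii k\cdot x}$ for $k\in\ZZ^d$. Let $M_k$ denote multiplication by $e_k$. Consider a trace class operator $0\le\KK\le I$ on $L^2(B)$, with kernel $K(x,y)=\sum_j\lambda_j\phi_j(x)\overline{\phi_j(y)}$ given by its spectral decomposition. The associated DPP $\XX$ has intensity functions
\[
\rho^{(l)}(x_1,\dots,x_l)=\det[K(x_i,x_j)]_{i,j=1}^l .
\]
They determine its law, and the number of points $\#\XX$ is distributed as a sum of independent Bernoulli variables with parameters $\lambda_j$ \cite{HKPV}. In this paper, ``DPP'' always means such a process. The kernel need not be continuous.

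The letters $c,C$ denote positive constants that depend only on $d$, unless a subscript indicates otherwise. For a subset $A$ of an abelian group, $rA$ is the sumset $A+\dots+A$ with $r$ terms.

\subsection{Stationarity of order $m$}

We call $\XX$ \emph{$m$-stationary} if, for all $l\le m$ and $t\in B$,
\[
\rho^{(l)}(x_1+t,\dots,x_l+t)=\rho^{(l)}(x_1,\dots,x_l)\quad\text{almost everywhere.}
\]
It is \emph{stationary} if this holds for all $m$, that is, if its law is translation invariant. The intensity is then a constant $N=\EE\,\#\XX$, which we assume positive. Stratified sampling on a grid is $1$-stationary. The case $m=2$ is the second-order stationarity of spatial statistics.

A \emph{Fourier DPP} is a DPP with kernel $\sum_{j\in\ZZ^d}\lambda_je_j(x-y)$, where $0\le\lambda_j\le1$ and $\sum_j\lambda_j=N$. It is stationary. The Dirichlet DPP is the case where $\lambda$ is the indicator of a box with sides $n_1,\dots,n_d$.

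\subsection{Variance and structure factor}

We study the unbiased estimator $\widehat\mu_N(f)=N^{-1}\sum_{u\in\XX}f(u)$. As in \cite{CMA}, $\mathcal H^s$ is defined by the norm $\|f\|_s^2=\sum_k(1+\|k\|_\infty)^{2s}|\widehat f(k)|^2$. We set
\[
\cV_s(\XX)=\sup_{\|f\|_s\le1}\Var[\widehat\mu_N(f)].
\]
If $\XX$ is $2$-stationary, then $|K(x,y)|^2=N^2h(x-y)$, where $1-h$ is the pair correlation function and $0\le h\le1$. The \emph{structure factor} is
\begin{equation}\label{eq:S}
S(k)=1-N\widehat h(k)=1-N^{-1}\tr(\KK M_k\KK M_k^*).
\end{equation}

\begin{proposition}\label{prop:basic}
Let $\XX$ be a $2$-stationary DPP.

(i) We have $0\le S(0)\le S(k)\le1$ and $\sum_k(1-S(k))=N$. The function $\sqrt S$ is even and subadditive. For $f\in L^2(B)$,
\begin{equation}\label{eq:var}
\Var[\widehat\mu_N(f)]=\frac1N\sum_{k\in\ZZ^d}S(k)|\widehat f(k)|^2 .
\end{equation}

(ii) If $N\ge1$ and $s>0$, then $\cV_s(\XX)\ge c_sN^{-1-2(s\wedge1)/d}$. This remains true if the supremum is restricted to functions of a single coordinate.
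\end{proposition}

\section{Stationary DPPs and their kernels}\label{sec:rigid}

Our first result shows that the torus carries no stationary analogue of the Ginibre process.

\begin{thm}\label{thm:rigid}
A DPP $\XX$ on $B$ has the law of a Fourier DPP in each of the following cases.

(i) $\XX$ is stationary.

(ii) $\XX$ is $2$-stationary and $\#\XX$ is bounded.
\end{thm}

Case (ii) covers all $2$-stationary projection DPPs. For these, invariance of the first two intensity functions implies invariance of all the others. Section~\ref{sec:ex} shows that boundedness cannot be replaced by boundedness with overwhelming probability.

\section{Numerical integration with a stationary DPP}\label{sec:MC}

\subsection{Objective}

We first minimize the variance for a known integrand. To cover several integrals computed from one pattern, we allow $f=(f_1,\dots,f_p)\in L^2(B;\RR^p)$, and write $\Var[\widehat\mu_N(f)]$ for the sum of the $p$ variances.

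Assume that $f$ is not constant, and let $w_k=\sum_{l}|\widehat f_l(k)|^2$. Let $\Lambda_f$ be the subgroup of $\ZZ^d$ generated by $\{k:w_k>0\}$, and let $\iota\ge1$ be its rank. Thus $\iota<d$ exactly when $f$ is invariant under a subtorus of positive dimension. Define the zonoid
\[
Z_f=\sum_kw_k\,[-k/2,k/2]
\]
as the closure of the union of the finite partial Minkowski sums. Set
\begin{equation}\label{eq:sigmastar}
\sigma_*^2(f)=\iota\,\vol(Z_f)^{1/\iota},
\end{equation}
where $\vol$ is the Lebesgue measure on the span of $\Lambda_f$ that gives $\Lambda_f$ covolume one. This constant is positive. It is finite if and only if $f\in\mathcal H^{1/2}$.

\subsection{Case of a stationary DPP}

\begin{thm}\label{thm:wulff}
For every nonconstant $f\in L^2(B;\RR^p)$, as the integer $N$ tends to infinity,
\[
N^{1+1/\iota}\,\inf_{\XX}\Var[\widehat\mu_N(f)]\longrightarrow\sigma_*^2(f),
\]
where the infimum is over all stationary DPPs with intensity $N$. The same holds for the infimum over all $2$-stationary DPPs with exactly $N$ points.
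\end{thm}

After Theorem~\ref{thm:rigid}, this is an isoperimetric statement. For projection kernels and finitely many equal weights $w_k$, it is the edge-isoperimetric theorem of Barber and Erde \cite{BE}, who identified the zonotope as the optimal shape. We give a different proof, which handles arbitrary weights and eigenvalues in $[0,1]$.

Within these classes, the theorem settles the two issues raised in the introduction. First, adapting the DPP to $f$ can improve on $N^{-1-1/d}$ only when $\iota<d$. Second, take $f=(f_1(x_1),\dots,f_d(x_d))$ with nonconstant $f_i\in\mathcal H^{1/2}$. Each $f_i$ alone can be integrated with variance $\cO(N^{-2})$. But $\iota=d$ for the family, so with a single pattern the largest of the $d$ variances has order at least $N^{-1-1/d}$. The theorem also shows that regularity $1/2$ is necessary, for each integrand, to obtain the rate $N^{-1-1/\iota}$.

\subsection{Discussion on $\sigma_*^2(f)$}

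Let $f\in\mathcal H^s$ with $s>1/2$, and set $z_i=\sum_k|k_i|w_k$. By \cite[Theorem 3.1]{CMA}, Dirichlet DPPs with $n_iN^{-1/d}\to\kappa_i>0$ satisfy $N^{1+1/d}\Var[\widehat\mu_N(f)]\to\sum_iz_i/\kappa_i$. Since $\prod_i\kappa_i=1$, the best constant for Dirichlet DPPs is $d(z_1\cdots z_d)^{1/d}$. This is \eqref{eq:sigmastar} with $Z_f$ replaced by its bounding box.

\begin{corollary}\label{cor:additive}
Let $f\in\mathcal H^s$ with $s>1/2$ and $\Lambda_f=\ZZ^d$. The best constant for Dirichlet DPPs equals $\sigma_*^2(f)$ if and only if $f$ is a sum of functions of one coordinate.
\end{corollary}

For example, if $f(x)=\sqrt2\,\{\cos2\pi x_1+\cos2\pi x_2+\cos2\pi(x_1+x_2)\}$, the best box gives the constant $4$, while a hexagon of frequencies gives $\sigma_*^2(f)=2\sqrt3$.

\subsection{Case of an $m$-stationary DPP}

The next result assumes nothing on the number of points, and only finitely many intensity functions are required to be invariant.

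\begin{thm}\label{thm:lower}
There are $c,C>0$, depending only on $d$, with the following property. Let $\XX$ be an $m$-stationary DPP with intensity $N\ge1$, where $m\ge CN^{1/(d\vee2)}$.

(i) For all linearly independent $k_1,\dots,k_d\in\ZZ^d$, we have $\max_iS(k_i)\ge cN^{-1/d}$. Hence, for every $f\in L^2(B)$,
\[
\Var[\widehat\mu_N(f)]\ge c\,\min_i|\widehat f(k_i)|^2\;N^{-1-1/d}.
\]

(ii) For every $s>0$, we have $\cV_s(\XX)\ge c_sN^{-1-(2s\wedge1)/d}$. This remains true if the supremum is restricted to functions of a single coordinate.
\end{thm}

The theorem applies to all the DPPs of Theorem~\ref{thm:rigid}. The Dirichlet DPP with $N=n^d$ has $S(k)\le1\wedge\|k\|_1/n$, so it attains the bound in (ii) up to a constant, for all $s$ at once.

\section{Faster DPPs that are stationary up to order $m$}\label{sec:ex}

We write $\cO(n^{-\infty})$ for a quantity that is $\cO(n^{-a})$ for every $a>0$.

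\begin{thm}\label{thm:examples}
Let $d\ge1$.

(i) Fix $m\ge2$. For all large integers $n$, there is an $m$-stationary DPP with intensity $N=n^d+\cO(n^{-\infty})$ such that $\PP(\#\XX\ne n^d)=\cO(n^{-\infty})$ and
\[
\cV_s(\XX)\le Cm^2N^{-1-2(s\wedge1)/d}\quad\text{for all }s>0 .
\]

(ii) Let $0<\nu<1/(d\vee2)$. There are $\theta>1/d$ and a sequence of DPPs with $N\to\infty$, each $m$-stationary for some $m\ge N^\nu$, such that $\cV_1(\XX)=\cO(N^{-1-\theta})$.
\end{thm}

The rate in (i) is optimal by Proposition~\ref{prop:basic}. Part (ii) shows that the exponent $1/(d\vee2)$ in Theorem~\ref{thm:lower} is sharp.

The example in (i) is a tensor power of a process on the circle. We start from stratified sampling with $n$ cells and a smooth density in each cell. We then apply the Fourier multiplier $e_k\mapsto e^{2\pi\ii mk^2/n^2}e_k$ to its eigenfunctions. This moves the part of the kernel that oscillates at frequency $nj$ to distance $2m|j|/n$ from the diagonal. Short cycles in the determinants can then no longer detect the grid, yet the kernel stays concentrated at distance $\cO(m/n)$ from the diagonal. A truncation removes the negligible terms that wrap around the circle, and this is what makes $\#\XX$ random. The mechanism is suggested by the dephasing of freely evolving fermions, as in the quasi-particle picture of \cite{CC}. For $d\ge2$, part (ii) applies the same truncation to the lowest Landau level of the two-dimensional torus, which is a Bergman ensemble in the sense of \cite{LB}.

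\section{Conclusion}

Among stationary DPPs on the torus, the rate of \cite{CMA} is optimal for every Sobolev index. For additive integrands with $\Lambda_f=\ZZ^d$ and regularity $s>1/2$, a suitable box gives the optimal constant too. Faster DPPs must break translation invariance. With a fixed number of points, they must do so in their first two intensity functions. With a random number of points, the break can be postponed to order $N^\nu$ for any $\nu<1/(d\vee2)$, but not beyond $CN^{1/(d\vee2)}$.

Our bounds do not cover non-Hermitian kernels, weights that depend on the whole pattern, or mixtures of DPPs such as randomly shifted ones. We have also not determined the exact order of the threshold on $m$, beyond its exponent.

\begin{thebibliography}{99}
\bibitem{Bak} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31 (2015). Russian original, 1959.
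\bibitem{BE} B. Barber and J. Erde. Isoperimetry in integer lattices. \emph{Discrete Analysis} (2018). arXiv:1707.04411.
\bibitem{BH} R. Bardenet and A. Hardy. Monte Carlo with determinantal point processes. \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{BL} C.~A.~N. Biscio and F. Lavancier. Quantifying repulsiveness of determinantal point processes. \emph{Bernoulli} 22 (2016).
\bibitem{BS} A. Borodin and S. Serfaty. Renormalized energy concentration in random matrices. \emph{Comm. Math. Phys.} 320 (2013).
\bibitem{CC} P. Calabrese and J. Cardy. Evolution of entanglement entropy in one-dimensional systems. \emph{J. Stat. Mech.} (2005), P04010.
\bibitem{CMA} J.-F. Coeurjolly, A. Mazoyer and P.-O. Amblard. Monte Carlo integration of non-differentiable functions on $[0,1]^\iota$, $\iota=1,\dots,d$, using a single determinantal point pattern defined on $[0,1]^d$. arXiv:2003.10323.
\bibitem{CNV} D. Cordero-Erausquin, B. Nazaret and C. Villani. A mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg inequalities. \emph{Adv. Math.} 182 (2004).
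\bibitem{CSC} T. Coulhon and L. Saloff-Coste. Isop\'erim\'etrie pour les groupes et les vari\'et\'es. \emph{Rev. Mat. Iberoamericana} 9 (1993).
\bibitem{HKPV} J.~B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.} 3 (2006).
\bibitem{Kne} M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. \emph{Math. Z.} 66 (1956).
\bibitem{Kor} Y.~A. Kordyukov. Monte Carlo methods on compact symplectic manifolds. arXiv:2608.07021.
\bibitem{LB} T. Lemoine and R. Bardenet. Monte Carlo on compact complex manifolds using Bergman kernels. arXiv:2405.09203.
\bibitem{vN} J. von Neumann. Die Eindeutigkeit der Schr\"odingerschen Operatoren. \emph{Math. Ann.} 104 (1931).
\bibitem{Ste} M. Stevens. Equivalent symmetric kernels of determinantal point processes. arXiv:1905.08162.
\bibitem{TGBG} H.-S. Tran, P. Gupta, R. Bardenet and S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127.
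\bibitem{TGG} H.-S. Tran, P. Gupta and S. Ghosh. Determinantal sampling on general spaces: fast approximation via diffusion geometry. arXiv:2607.06644.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:basic}}

Write $K(x,y)=v(x)^*v(y)$ with $v(x)=(\sqrt{\lambda_j}\,\overline{\phi_j(x)})_{j:\lambda_j>0}$. Then $\Pi(x)=v(x)v(x)^*/N$ is a rank-one orthogonal projection for almost every $x$. The \emph{cyclic products} of $K$ are
\[
\cC(x_1,\dots,x_l)=K(x_1,x_2)K(x_2,x_3)\cdots K(x_l,x_1)=N^l\tr\big(\Pi(x_1)\cdots\Pi(x_l)\big).
\]
Since $\tr(\Pi(x)\Pi(y))=h(x-y)$, the Fourier coefficients of $\Pi$ in the space of Hilbert--Schmidt operators satisfy
\begin{equation}\label{eq:orth}
\tr\big(\widehat\Pi(k)\widehat\Pi(k')^*\big)=\widehat h(k)\,\mathbf 1_{k=k'} .
\end{equation}
Parseval's identity gives $\sum_k\widehat h(k)=1$. By \eqref{eq:orth}, the Fourier series of $\Pi$ has orthogonal terms at each point, so it converges uniformly. After changing $v$ on a null set, we may therefore assume from now on that $\Pi$ is a continuous family of rank-one projections. Then $h$ and all cyclic products are continuous, $h(0)=1$, and $|K(x,y)|^2=N^2h(x-y)$ everywhere.

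(i) By \eqref{eq:orth}, $S\le1$ and $\sum_k(1-S(k))=N$. Next, $NS(0)=\tr(\KK-\KK^2)\ge0$, and
\[
S(k)=S(0)+\frac N2\int_Bh\,|e_k-1|^2 .
\]
This gives $S(k)\ge S(0)$, and the subadditivity of $\sqrt S$ by Minkowski's inequality. Finally, $\Var[\widehat\mu_N(f)]=N^{-1}\int f^2-\iint h(x-y)f(x)f(y)\de x\de y$, which is \eqref{eq:var}.

(ii) At most $2N$ vectors satisfy $S(k)\le1/2$. So $S(k)>1/2$ for some $k\ne0$ with $\|k\|_\infty\le CN^{1/d}$. By subadditivity, one of the nonzero components $k'$ of $k$ along the axes has $S(k')\ge1/(2d^2)$, and the unit vector $k''$ of that axis has $S(k'')\ge cN^{-2/d}$. Apply \eqref{eq:var} to $\cos(2\pi k'\cdot x)$ if $s\le1$, and to $\cos(2\pi k''\cdot x)$ if $s>1$. \qed

\subsection{The group of a $3$-stationary DPP}\label{ssec:group}

The induction in the next lemma follows Stevens \cite{Ste}, who treats symmetric kernels. A continuity argument removes the conjugation ambiguity of the Hermitian case.

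\begin{lemma}\label{lem:cycles}
If $\XX$ is $m$-stationary with $m\ge2$, all cyclic products of length $l\le m$ are translation invariant.
\end{lemma}

\begin{proof}
This is clear for $l\le2$. Let $l\ge3$, and recall that $|K|$ is invariant. Suppose first that $K(x_i,x_j)\ne0$ for some $i<j$ that are not cyclically adjacent. Then
\[
\cC(x_1,\dots,x_l)\,|K(x_i,x_j)|^2=\cC(x_i,\dots,x_j)\,\cC(x_j,\dots,x_l,x_1,\dots,x_i),
\]
and we conclude by induction. Otherwise, $\rho^{(l)}$ equals $2(-1)^{l-1}\operatorname{Re}\cC(x_1,\dots,x_l)$ plus a polynomial in shorter cyclic products. So the continuous function $t\mapsto\cC(x_1+t,\dots,x_l+t)$ has constant real part and constant modulus. It takes at most two values, and $B$ is connected, so it is constant.
\end{proof}

Assume now that $m\ge3$. The set $D=\{h>0\}$ is an open symmetric neighbourhood of $0$. For $u\in D$, define the unitary operator
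\[
W_u\psi(x)=\frac{K(x,x+u)}{N\sqrt{h(u)}}\,\psi(x+u).
\]
The map $u\mapsto W_u$ is strongly continuous, because translations act continuously on the vector-valued $L^2$ function $v\psi$. Moreover $W_{-u}=W_u^*$, and
\begin{equation}\label{eq:KW}
\KK=N\int_D\sqrt{h(u)}\,W_u\de u .
\end{equation}
If $u_1+\dots+u_l=0$, then $W_{u_1}\cdots W_{u_l}$ is multiplication by the phase of a nonvanishing cyclic product. This phase is continuous, and by Lemma~\ref{lem:cycles},
\begin{equation}\label{eq:scalar}
W_{u_1}\cdots W_{u_l}\ \text{ is a scalar if } u_1+\dots+u_l=0\text{ and }l\le m .
\end{equation}

Let $G$ be the group generated by the $W_u$ and the $M_k$, modulo scalars. Write $\gamma(u)$ and $[k]$ for the classes of $W_u$ and $M_k$, and set $\Gamma=\gamma(D)$. A unitary representative $W_g$ of $g\in G$ has the form $\psi\mapsto\omega\,\psi(\cdot+\tau(g))$ with $|\omega|=1$. This defines a homomorphism $\tau:G\to B$. Since $W_gM_k=e_k(\tau(g))M_kW_g$, each $[k]$ is central.

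\begin{lemma}\label{lem:group}
The group $G$ is abelian. There are a homomorphism $\zeta:\RR^d\to G$, equal to $\gamma$ near $0$, and an integer matrix $\Omega$, such that $(t,k)\mapsto\zeta(t)+[k]$ identifies $G$ with
\[
(\RR^d\times\ZZ^d)/\{(w,-\Omega w):w\in\ZZ^d\}.
\]
\end{lemma}

\begin{proof}
If $u,t,u+t\in D$, then \eqref{eq:scalar} gives $\gamma(u)\gamma(t)=\gamma(u+t)=\gamma(t)\gamma(u)$. So $\zeta(t)=\gamma(t/n)^n$, for $n$ large, defines a homomorphism into the centre of $G$, with $\tau(\zeta(t))=t \bmod \ZZ^d$.

If $\tau(g)=0$, then $W_g$ is multiplication by a continuous unimodular function $\omega$. As $\zeta(t)$ is central, $\omega(\cdot+t)/\omega$ is constant for every $t$. Hence $\omega$ is a multiple of a character, and $\ker\tau=\{[k]:k\in\ZZ^d\}$. Thus every element of $G$ is a product of the central elements $\zeta(t)$ and $[k]$. It remains to define $\Omega$ by $\zeta(w)=[\Omega w]$ for $w\in\ZZ^d$.
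\end{proof}

We write $G$ additively and give it the quotient topology, so that $\tau$ is a covering map. Let $|\cdot|$ be the Haar measure that $\tau$ maps locally to Lebesgue measure. The set $\Gamma$ is symmetric and contains $0$. It is open, since $\gamma(u+t)=\gamma(u)+\zeta(t)$ for small $t$. By \eqref{eq:scalar}, $\tau$ is injective on $l\Gamma$ when $2l\le m$. Therefore
\begin{equation}\label{eq:volumes}
|\Gamma|=|D|\ge\int_Bh=\frac{1-S(0)}N,\qquad |l\Gamma|\le1\quad\text{if }2l\le m .
\end{equation}

Define the alternating bicharacter $b$ by $W_gW_{g'}=b(g,g')W_{g'}W_g$. We have $b(g,[k])=e_k(\tau(g))$. By strong continuity of $W_t$ near $0$, $b(\zeta(t),\zeta(t'))=e^{2\pi\ii t\cdot\Omega't'}$ for a real antisymmetric matrix $\Omega'$. Taking $t'\in\ZZ^d$ shows that $\Omega'=\Omega$. Hence
\[
b(\zeta(t),g)=e^{2\pi\ii t\cdot\Phi(g)},\qquad\text{where}\quad\Phi(\zeta(t')+[k])=\Omega t'+k ,
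\]
and $\Phi:G\to\RR^d$ is a continuous homomorphism. Every character of $G$ has the form $b(g,\cdot)$. Indeed, after division by a suitable $b(\zeta(t),\cdot)$ it is trivial on $\ker\tau$, so it equals $e_k\circ\tau=b([-k],\cdot)$ for some $k$.

Let $V$ be the linear span of $\Phi(\Gamma)$, and set $q=\dim V$ and $T=\zeta(V^\perp)$.

\begin{lemma}\label{lem:torus}
The map $\tau$ identifies $T$ with a subtorus of $B$ of dimension $d-q$. Representatives $U_t$ of the elements $t\in T$ can be chosen to form a strongly continuous unitary representation that commutes with $\KK$.
\end{lemma}

\begin{proof}
The space $V$ contains $\Omega\RR^d$, so it is spanned by integer vectors. By antisymmetry, $\Omega$ vanishes on $V^\perp$. Thus $\zeta$ vanishes on the lattice $V^\perp\cap\ZZ^d$, which proves the first claim.

We have $b=1$ on $T\times\Gamma$ and on $T\times T$. So representatives of elements of $T$ commute with one another and, by \eqref{eq:KW}, with $\KK$. They have a common unit eigenvector $\psi_0$ in a finite-dimensional eigenspace of $\KK$. Normalize them by $U_t\psi_0=\psi_0$. This gives a representation. It is strongly continuous, since $U_{\zeta(t)}=W_t/(\psi_0^*W_t\psi_0)$ for small $t\in V^\perp$.
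\end{proof}

Decomposing this representation over the dual group $\widehat T\simeq\ZZ^{d-q}$ gives
\begin{equation}\label{eq:blocks}
L^2(B)=\bigoplus_{j\in\widehat T}H_j,\qquad\KK=\bigoplus_{j\in\widehat T}\KK_j,\qquad W_gH_j=H_{j+j(g)},
\end{equation}
where $j(g)$ is the restriction of $b(\cdot,g)$ to $T$.

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{ssec:rigid}

(i) By \eqref{eq:scalar}, $\tau$ is injective on the subgroup generated by $\Gamma$, which contains $\zeta(\RR^d)$. Hence $\Omega=0$ and $\gamma=\zeta$ on $D$, so $q=0$.

We now show that any $3$-stationary DPP with $q=0$ is a Fourier DPP. In this case $T\simeq B$, and $U_t\psi_0=\psi_0$ forces $|\psi_0|=1$ almost everywhere. The functions $e_k\psi_0$ form an orthonormal basis, and $e_k\psi_0\in H_k$. So each $H_k$ is one-dimensional, and \eqref{eq:blocks} gives
\[
K(x,y)=\psi_0(x)\overline{\psi_0(y)}\sum_k\lambda_ke_k(x-y)
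\]
almost everywhere. The factors $\psi_0$ cancel in the determinants.

(ii) Since $\#\XX$ is bounded, $\KK$ has finite rank, and $\Pi(x)$ is a matrix of fixed finite size. By \eqref{eq:orth}, only finitely many $\widehat\Pi(k)$ are nonzero. So $\Pi$ is a rank-one matrix over the ring of trigonometric polynomials, which is a unique factorization domain. Divide a nonzero column by the greatest common divisor of its entries, to get a vector $\mathbf a$. Every column is a multiple of $\mathbf a$ by an element of the ring. Thus $\Pi=\mathbf a\mathbf b^\top$ for a vector $\mathbf b$ of trigonometric polynomials.

Set $Q(x,y)=\mathbf b(x)^\top\mathbf a(y)$. The kernels $NQ$ and $K$ have the same cyclic products, hence the same determinants. In particular,
\[
Q(x,x)=1,\qquad Q(x,y)Q(y,x)=h(x-y).
\]
Give the monomial $e_k(x)e_{k'}(y)$ the degree $k+k'$, and order $\ZZ^d$ lexicographically. Highest degrees add under multiplication, and so do lowest degrees. Since $h(x-y)$ is homogeneous and nonzero, $Q$ is homogeneous. Its degree is $0$ because $Q(x,x)=1$. So $NQ(x,y)=\sum_k\lambda_k'e_k(x-y)$, a finite sum. Integrating cyclic products gives $\sum_k(\lambda'_k)^l=\tr\KK^l$ for all $l\ge1$. Hence the nonzero $\lambda'_k$ are the nonzero eigenvalues of $\KK$, and lie in $(0,1]$. \qed

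\subsection{Proof of Theorem~\ref{thm:wulff}}

By Theorem~\ref{thm:rigid}, it suffices to prove the lower bound for Fourier DPPs and to attain it with Fourier projection DPPs. For a Fourier DPP,
\begin{equation}\label{eq:edge}
NS(k)=\sum_j\lambda_j(1-\lambda_{j+k})\ge\frac12\sum_j|\lambda_{j+k}-\lambda_j| .
\end{equation}
We identify $\Lambda_f$ with $\ZZ^\iota$.

\emph{Lower bound.} Consider a sequence of Fourier DPPs, with $N\to\infty$, along which $N^{1+1/\iota}\Var[\widehat\mu_N(f)]$ is bounded. Then $S(k)\to0$ whenever $w_k>0$. By Proposition~\ref{prop:basic}, $S(k)\to0$ for every $k\in\Lambda_f$.

Fix a finite set $F\subset\{k\ne0:w_k>0\}$ that spans $\RR^\iota$. Let $Y=\sum_{k\in F}\xi_kk$, with $\xi_k$ independent and uniform on $[0,1]$. For each coset $a+\Lambda_f$ in $\ZZ^d$, define functions on $\RR^\iota$ by
\[
u_a=\sum_{j\in\ZZ^\iota}\lambda_{a+j}\mathbf 1_{j+[0,1)^\iota},\qquad \tilde u_a=\EE\,u_a(\cdot+Y).
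\]
For $k\in F$, integrating in $\xi_k$ shows that $k\cdot\nabla\tilde u_a$ is an average of translates of $u_a(\cdot+k)-u_a$. So $\tilde u_a\in W^{1,1}(\RR^\iota)$, and \eqref{eq:edge} gives $\sum_a\|k\cdot\nabla\tilde u_a\|_1\le2NS(k)$.

We use the anisotropic Sobolev inequality, see \cite{CNV}. If $Z\subset\RR^\iota$ is a symmetric convex body with support function $H_Z$, and $u\in W^{1,1}(\RR^\iota)$, then
\[
\int H_Z(\nabla u)\ge\iota\vol(Z)^{1/\iota}\|u\|_{\iota/(\iota-1)} .
\]
For $\iota=1$ this reads $\int|u'|\ge2\|u\|_\infty$. The body $Z_F=\sum_{k\in F}w_k[-k/2,k/2]$ has support function $y\mapsto\frac12\sum_{k\in F}w_k|k\cdot y|$. By \eqref{eq:var}, H\"older's inequality and $\|u_a\|_\iota\le N^{1/\iota}$,
\begin{align*}
N^2\Var[\widehat\mu_N(f)]&\ge\iota\vol(Z_F)^{1/\iota}\sum_a\|\tilde u_a\|_{\iota/(\iota-1)}\\
&\ge\iota\vol(Z_F)^{1/\iota}N^{-1/\iota}\sum_a\int u_a\tilde u_a .
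\end{align*}
The last sum equals $N(1-\EE\,S(\lfloor\xi+Y\rfloor))$, where $\xi$ is uniform on $[0,1)^\iota$ and independent of $Y$. As $\lfloor\xi+Y\rfloor$ stays in a fixed finite subset of $\Lambda_f$, this is $N(1-o(1))$. Letting $F$ increase gives the lower bound, also when $\sigma_*^2(f)=\infty$.

\emph{Upper bound.} Let $f\in\mathcal H^{1/2}$ and $Z=Z_f$. Let $t$ be the least number such that the dilate $t\cdot Z$ contains at least $N$ lattice points. Then $t^\iota\vol(Z)\sim N$. Let $E$ consist of the first $N$ of these points in lexicographic order, and take $\lambda=\mathbf 1_E$.

For $k\ne0$, each progression $j+\ZZ k$ meets $E$ in consecutive terms. So $NS(k)=\#(E\setminus(E+k))$ is the number of such progressions that meet $E$. Write $k=lk_0$ with $k_0$ primitive and $l\ge1$. Each lattice line parallel to $k$ carries $l$ progressions, and the projection of $\ZZ^\iota$ on $k^\perp$ has covolume $1/|k_0|$. Writing $Z|k^\perp$ for the projection of $Z$ and $\mathbf n$ for the outer normal, Cauchy's projection formula gives
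\[
\limsup_{N\to\infty}\frac{NS(k)}{t^{\iota-1}}\le|k|\vol_{\iota-1}(Z|k^\perp)=\frac12\int_{\partial Z}|k\cdot\mathbf n| .
\]
Also $NS(k)\le C_f\,t^{\iota-1}\|k\|_1$, because $\#(E\setminus(E+k))$ is subadditive in $k$. Since $\sum_kw_k\|k\|_1<\infty$, we may sum over $k$ to get
\[
\limsup_{N\to\infty}\frac{N^2\Var[\widehat\mu_N(f)]}{t^{\iota-1}}\le\int_{\partial Z}H_Z(\mathbf n)=\iota\vol(Z).
\]
Substituting $t\sim(N/\vol(Z))^{1/\iota}$ ends the proof. \qed

\subsection{Proof of Corollary~\ref{cor:additive}}

The body $Z_f$ lies in the box $\prod_i[-z_i/2,z_i/2]$. Their volumes agree if and only if their support functions do, that is, if
\[
\sum_kw_k|k\cdot y|=\sum_kw_k\sum_i|k_iy_i|\quad\text{for all }y\in\RR^d.
\]
This holds exactly when each $k$ with $w_k>0$ has at most one nonzero coordinate. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We need an elementary bound on the growth of sumsets.

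\begin{lemma}\label{lem:growth}
Let $G'$ be a locally compact abelian group with Haar measure $|\cdot|$, and let $\Psi:G'\to\RR^n$ be a continuous homomorphism. Let $A$ be an open set containing $0$ such that $\Psi(A)$ spans $\RR^n$. Then $|rA|\ge(r/3n)^n|A|$ for all $r\ge1$, the factor being $1$ if $n=0$.
\end{lemma}

\begin{proof}
Let $n\ge1$. By inner regularity, it is enough to treat compact sets $A$ that contain $0$ and whose image spans $\RR^n$. Choose $a_1,\dots,a_n\in A$ maximizing $|\det(\Psi(a_1),\dots,\Psi(a_n))|$. In the basis $(\Psi(a_i))$, Cramer's rule gives $\Psi(A)\subset[-1,1]^n$. So the sets $A+3\sum_il_ia_i$, with integers $0\le l_i\le(r-1)/(3n)$, are disjoint subsets of $rA$. There are at least $(r/3n)^n$ of them.
\end{proof}

Let $\varepsilon=\max_iS(k_i)$. We may assume that $\varepsilon\le1/4$ and $m\ge3$. Then $S(0)\le1/4$, and $|\Gamma|\ge1/(2N)$ by \eqref{eq:volumes}. The main point is the following claim: for every integer $L\ge1$,
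\begin{equation}\label{eq:claim}
2L\le m\ \text{ and }\ L\varepsilon\le1\quad\Longrightarrow\quad L^d\le CN .
\end{equation}
The $q$ directions of $V$ will produce growth in $G$, and the other $d-q$ directions will produce growth in $\widehat T$.

\emph{Step 1: choice of a scale.} Choose $\ell\in\{1,\dots,L\}$ maximizing $\ell^d/|\ell\Gamma|$. By \eqref{eq:volumes}, $L^d\le\ell^d/|\ell\Gamma|$. So it suffices to prove
\begin{equation}\label{eq:goal}
\ell^d\le CN|\ell\Gamma| .
\end{equation}
As $|\ell\Gamma|\ge1/(2N)$, we may assume that $\ell$ exceeds a large constant depending on $d$. Let $r_0=\lfloor\ell/6\rfloor\ge\ell/12$. By maximality, $|2r_0\Gamma|\le|\ell\Gamma|\le12^d|r_0\Gamma|$. Hence some $r\in[r_0,2r_0)$ satisfies
\begin{equation}\label{eq:folner}
|(r+1)\Gamma|\le(1+\eta)|r\Gamma|,\qquad\eta=12^{d/r_0}-1\le C/\ell .
\end{equation}

\emph{Step 2: growth in $G$.} Give $T$ its Haar probability measure. Let $\alpha>0$ be the measure of $2r\Gamma\cap T$ in $T$, and let $\beta=|\Gamma+T|$. For $g\in r\Gamma+T$, we have $\int_T\mathbf 1_{3r\Gamma}(g+t)\de t\ge\alpha$. Integrate this over $g$, and apply Lemma~\ref{lem:growth} to $\Gamma+T$, with $\Psi$ the orthogonal projection of $\Phi$ on $V$. Since $3r\le\ell$, we get
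\begin{equation}\label{eq:growthG}
|\ell\Gamma|\ge|3r\Gamma|\ge\alpha\,|r\Gamma+T|\ge c\,\alpha\beta\,\ell^q .
\end{equation}
In particular $\beta<\infty$.

\emph{Step 3: growth in $\widehat T$.} Let $a_j=\tr\KK_j$, so that $\sum_ja_j=N$. Set $\Delta(j)=\sum_i|a_{i+j}-a_i|$, an even subadditive function on $\widehat T$. By \eqref{eq:blocks}, $W_g\KK W_g^*$ is block diagonal, with block traces $a_{i-j(g)}$. The trace of a product of two positive contractions is at most the trace of either one. Hence
\[
\tr(\KK W_g\KK W_g^*)\le\sum_i\min(a_i,a_{i-j(g)})=N-\tfrac12\Delta(j(g)).
\]
Computing the left side with \eqref{eq:KW} gives
\begin{equation}\label{eq:Delta}
\Delta(j(g))\le2N\Big(1-N\int_Dh(u)\,b(g,\gamma(u))\de u\Big).
\end{equation}
In particular, $\Delta(j([k_i]))\le2NS(k_i)\le2N\varepsilon$. The characters $j([k_i])$ are the restrictions of the $e_{k_i}$ to $\tau(T)$, so they span $\widehat T\otimes\RR$.

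Let $\varphi(g)=|r\Gamma\cap(r\Gamma+g)|/|r\Gamma|$. This function is continuous and positive definite. It takes values in $[0,1]$ and vanishes outside $2r\Gamma$. By \eqref{eq:folner}, $\varphi\ge1-\eta$ on $\Gamma$. Bochner's theorem provides a random character $\chi$ of $G$ with $\EE\chi=\varphi$. Let $J\in\widehat T$ be its restriction to $T$. Each value of $\chi$ has the form $b(g,\cdot)$, and then $J=-j(g)$. Since $1-\varepsilon\le N\int h\le1$, inequality \eqref{eq:Delta} gives
\[
\EE\Delta(J)\le2N(\varepsilon+\eta).
\]
Moreover $\PP(J=j)=\int_T\varphi(t)\overline{j(t)}\de t\le\alpha$ for every $j$.

By Markov's inequality, the set $\{\Delta\le4N(\varepsilon+\eta)\}$ therefore has at least $1/(2\alpha)$ elements. Choose a finite subset $A_0$ with at least that many elements, containing $0$ and all the $j([k_i])$. Let $R=\lfloor1/(16(\varepsilon+\eta))\rfloor$ and $A=RA_0$. Since $\varepsilon\le1/L\le1/\ell$, we have $R\ge c\ell$. Subadditivity and Lemma~\ref{lem:growth} give
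\begin{equation}\label{eq:growthT}
\Delta\le N/4\ \text{ on }A,\qquad\#A\ge c\,\ell^{d-q}/\alpha .
\end{equation}

\emph{Step 4: an uncertainty inequality.} We show that
\begin{equation}\label{eq:uncert}
\tr\KK_j^2\le\beta a_j^2 .
\end{equation}
Let $\mathcal B$ be a positive trace class operator, with kernel $\mathcal B(x,y)$ given by its spectral decomposition. If $W_g\psi=\omega\,\psi(\cdot+u)$, then
\[
\tr(\mathcal BW_g^*)=\int_B\mathcal B(x,x+u)\overline{\omega(x)}\de x .
\]
As $g$ runs through $\tau^{-1}(u)$, the function $\omega$ is multiplied by each $e_k$ in turn, up to scalars. Parseval's identity, followed by integration in $u$, yields Moyal's identity
\[
\tr\mathcal B^2=\int_G|\tr(\mathcal BW_g^*)|^2\de g .
\]
For $\mathcal B=\KK$, the trace $\tr(\KK W_g^*)$ vanishes if $u\notin D$. If $g=\gamma(u)+[k]$, its modulus is $N\sqrt{h(u)}\,|\int e_k|$. So it vanishes outside $\Gamma$. Since $\KK_j=\int_T\overline{j(t)}\,\KK U_t\de t$, the trace $\tr(\KK_jW_g^*)$ vanishes outside $\Gamma+T$. Its modulus is at most $a_j$, and \eqref{eq:uncert} follows.

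\emph{Step 5: counting.} We finish with an averaging argument in the style of \cite{CSC}. Let $E=\{i:a_i\ge1/(2\beta)\}$, so that $\#E\le2\beta N$. For $i\notin E$, \eqref{eq:uncert} gives $a_i\le2\tr(\KK_i-\KK_i^2)$. Hence $\sum_{i\notin E}a_i\le2NS(0)\le N/2$. By \eqref{eq:growthT}, $\sum_{i\in E}a_{i+j}\ge N/4$ for every $j\in A$. Summing over $j\in A$ gives $\#A\le4\,\#E\le8\beta N$. With \eqref{eq:growthT} and \eqref{eq:growthG}, we obtain
\[
\ell^{d-q}\le C\alpha\beta N\le CN|\ell\Gamma|\,\ell^{-q}.
\]
This proves \eqref{eq:goal}, hence \eqref{eq:claim}.

\emph{Proof of (i) for $d\ge2$.} Let $L$ be the least integer with $L^d>CN$, where $C$ is the constant of \eqref{eq:claim}. If $m\ge3\vee2L$, then $L\varepsilon>1$, so $\varepsilon\ge cN^{-1/d}$.

\emph{Proof of (i) for $d=1$.} Here $\Omega=0$ and $G=B\times\ZZ$. Call $B\times\{k\}$ a level. Let $r=\lfloor m/4\rfloor$, which we may assume positive, and suppose that $q=1$. Choose finitely many levels, say $n\ge2$, that all meet $\Gamma$ and together carry at least half of its measure. One of them carries measure at least $1/(4Nn)$.

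Nonempty open subsets of the circle satisfy $|A+A'|\ge1\wedge(|A|+|A'|)$, see \cite{Kne}. So $r\Gamma$ has measure at least $1\wedge r/(4Nn)$ in some level. Also, $r\Gamma$ meets at least $r(n-1)+1\ge2\vee(rn/2)$ levels. By \eqref{eq:volumes},
\[
1\ge|2r\Gamma|\ge2\wedge\frac{r^2}{8N}.
\]
This is impossible if $m\ge C\sqrt N$ with $C$ large. So $q=0$, and $\XX$ is a Fourier DPP by Section~\ref{ssec:rigid}. It is then stationary of every order, and \eqref{eq:claim} gives $\varepsilon\ge c/N$ as above.

In all dimensions, the variance bound in (i) now follows from \eqref{eq:var}.

\emph{Proof of (ii).} For $s\le1/2$, this is Proposition~\ref{prop:basic}(ii). For $s>1/2$, apply (i) to the canonical basis, and use $f(x)=\cos2\pi x_i$ for the index $i$ that maximizes $S$. \qed

\subsection{Proof of Theorem~\ref{thm:examples}}

Both constructions rest on one lemma. Let $G_0$ be $\RR\times\ZZ$ or $\RR^2$, and let $\tau:G_0\to B$ be a covering homomorphism that preserves measure locally. Let $W_g\psi=\omega_g\,\psi(\cdot+\tau(g))$, $g\in G_0$, be a strongly continuous family of unitary operators. Assume that $W_0=I$ and that $W_gW_{g'}$ is a scalar multiple of $W_{g+g'}$.

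\begin{lemma}\label{lem:trunc}
Let $m\ge2$. Let $O\subset G_0$ be a bounded open symmetric neighbourhood of $0$ with $2mO\cap\ker\tau=\{0\}$. Let $\cA=\int_Oa(g)W_g\de g$ be self-adjoint, with $a$ bounded. Suppose that $\delta=\|\cA-P\|_{\HS}\le1$ for an orthogonal projection $P$ of rank $n\ge2$. Then $\KK=\cA^2/(1+\delta)^2$ defines a DPP whose cyclic products of length at most $m$ are translation invariant. Moreover,
\[
|N-n|\le5\delta n,\qquad NS(k)\le\tfrac12\|M_kP-PM_k\|_{\HS}^2+15\delta n .
\]
\end{lemma}

\begin{proof}
The operator $\KK$ is trace class, and $0\le\KK\le I$ because $\|\cA\|\le1+\delta$. It has the form $\int_{2O}\kappa(g)W_g\de g$, and $\tau$ is injective on $2O$. So, almost everywhere, $K(x,x+\tau(g))=\kappa(g)\omega_g(x)$ for $g\in2O$, and $K(x,y)=0$ if $y-x\notin\tau(2O)$. The intensity is
\[
(1+\delta)^{-2}\int_B|\cA(x,y)|^2\de y=(1+\delta)^{-2}\int_O|a|^2,
\]
which is constant. A nonzero cyclic product of length $2\le l\le m$ has increments $\tau(g_1),\dots,\tau(g_l)$ with $g_i\in2O$. Then $\sum_ig_i$ lies in $2mO\cap\ker\tau$, so it is zero. The cyclic product thus equals $\prod_i\kappa(g_i)$ times the scalar $W_{g_1}\cdots W_{g_l}$, which does not depend on the base point.

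In trace norm, $\|\cA^2-P\|_1\le\delta(2\sqrt n+1)\le3\delta n$, so $\|\KK-P\|_1\le5\delta n$. The two bounds follow from \eqref{eq:S} and the identity $n-\tr(PM_kPM_k^*)=\frac12\|M_kP-PM_k\|_{\HS}^2$.
\end{proof}

In the next two paragraphs, $n\to\infty$ and $2\le m\le n^{\nu'}$ for a fixed $\nu'<1/2$.

\emph{The circle.} Fix a real function $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$. Let $P_0$ be the projection on the span of the orthonormal functions $\sqrt n\,\phi(nx-l)$, $0\le l<n$. Write $T_w\psi=\psi(\cdot+w)$. The kernel $P_0(x,x+w)$ has period $1/n$ in $x$, and its Fourier expansion gives
\[
P_0=\sum_{j\in\ZZ}\int a(w,j)M_{nj}T_w\de w,\qquad a(w,j)=n\int\phi(y)\phi(y+nw)e^{-2\pi\ii jy}\de y .
\]
We have $a(w,j)=0$ for $|w|\ge1/n$, and $|a(w,j)|\le C_\rho\,n(1+|j|)^{-\rho}$ for every $\rho>0$.

Define the unitary operator $\mathcal E$ by $\mathcal Ee_k=e^{2\pi\ii mk^2/n^2}e_k$. Evaluating on each $e_k$ shows that
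\[
\mathcal EM_{nj}T_w\mathcal E^*=M_{nj}T_{w+2mj/n}=:W_{(w,j)}.
\]
We take $G_0=\RR\times\ZZ$ and $\tau(w,j)=w+2mj/n \bmod 1$. The rank-$n$ projection $P=\mathcal EP_0\mathcal E^*$ is the sum of the operators $P^{(j)}=\int a(w,j)W_{(w,j)}\de w$. They satisfy
\[
\|P^{(j)}\|_{\HS}\le C_\rho\sqrt n\,(1+|j|)^{-\rho},
\]
and the kernel of $P^{(j)}$ is supported within distance $(2m|j|+1)/n$ of the diagonal. Summing over $j$ gives $\|M_kP-PM_k\|_{\HS}\le Cm|k|/\sqrt n$.

Let $j_0=\lfloor n/(8m^2)\rfloor$, $O=\{|w|<1/n,\ |j|\le j_0\}$ and $\cA=\sum_{|j|\le j_0}P^{(j)}$. The operator $P^{(j)}$ is the part of $P$ that shifts frequencies by $nj$. So $(P^{(j)})^*=P^{(-j)}$, and $\cA$ is self-adjoint. We also have $\delta\le C_\rho\sqrt n\,j_0^{1-\rho}=\cO(n^{-\infty})$. If $(w,j)\in2mO$, then
\[
|w|<2m/n\qquad\text{and}\qquad|w+2mj/n|<(2mj_0+1)\,2m/n\le1 .
\]
So $\tau(w,j)=0$ forces $j=0$ and $w=0$. Lemma~\ref{lem:trunc} gives a DPP with
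\begin{equation}\label{eq:circle}
N=n+\cO(n^{-\infty}),\qquad S(k)\le Cm^2k^2/n^2+\cO(n^{-\infty}),
\end{equation}
uniformly in $k$.

\emph{The two-dimensional torus.} Extend $\psi\in L^2([0,1)^2)$ to $\RR^2$ by $\psi(x_1+1,x_2)=\psi(x)$ and $\psi(x_1,x_2+1)=e^{-2\pi\ii nx_1}\psi(x)$. For $u\in G_0=\RR^2$, set
\[
W_u\psi(x)=e^{2\pi\ii nu_1(x_2+u_2/2)}\psi(x+u).
\]
These operators preserve the two relations, and $W_uW_{u'}=e^{\pi\ii n(u_2u_1'-u_1u_2')}W_{u+u'}$. Let $P=\int_{\RR^2}a(u)W_u\de u$ with $a(u)=ne^{-\pi n|u|^2/2}$. This is von Neumann's projection \cite{vN}. It is self-adjoint, and $P^2=P$ follows from the Gaussian integral
\[
\int_{\RR^2} a(u)a(w-u)e^{\pi\ii n(u_2w_1-u_1w_2)}\de u=a(w).
\]

Take $O=\{\|u\|_\infty<1/(2m)\}$, so that $2mO\cap\ZZ^2=\{0\}$, and let $\cA=\int_Oa(u)W_u\de u$. If $F$ lies in a unit square, $\int_Fa(u)W_u\de u$ has Hilbert--Schmidt norm $\|a\|_{L^2(F)}$. Splitting the complement of $O$ along unit squares gives $\delta=\cO(n^{-\infty})$. Since $\|\cA\|_{\HS}^2=\int_Oa^2=n+\cO(n^{-\infty})$, the rank of $P$ is $n$ for large $n$. Finally,
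\[
\|M_k\cA-\cA M_k\|_{\HS}^2\le4\pi^2|k|^2\int|u|^2a(u)^2\de u=4\pi|k|^2 .
\]
Lemma~\ref{lem:trunc} gives a DPP with
\begin{equation}\label{eq:plane}
N=n+\cO(n^{-\infty}),\qquad S(k)\le C|k|^2/n+\cO(n^{-\infty}).
\end{equation}

\emph{Tensor products.} Under tensor products of kernels, the intensities, the cyclic products and the functions $1-S$ multiply. So invariance of the cyclic products of length at most $m$, which implies $m$-stationarity, is preserved. The structure factor of the product is at most the sum of those of the factors.

(i) Take $d$ copies of \eqref{eq:circle}. Then $N=n^d+\cO(n^{-\infty})$, and
\[
\PP(\#\XX\ne n^d)\le\EE(\#\XX-n^d)^2=NS(0)+(N-n^d)^2=\cO(n^{-\infty}).
\]
For large $n$, we have $S(k)\le1\wedge y$ with $y=Cm^2(1+\|k\|_\infty)^2/n^2$. Since $1\wedge y\le y^{s\wedge1}$, formula \eqref{eq:var} gives the bound on $\cV_s$.

(ii) For $d\le2$, take $m=\lceil2n^\nu\rceil$. Then \eqref{eq:circle} gives $\theta=2-2\nu>1$ for $d=1$, and \eqref{eq:plane} gives $\theta=1$ for $d=2$.

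For $d\ge3$, choose $\beta$ with $2\nu\vee(1/d)<\beta<2/d$, and let $t\to\infty$. In the first two coordinates, use \eqref{eq:plane} with $n=\lceil t^\beta\rceil$ and $m=\lceil2t^\nu\rceil$, which is allowed since $\nu/\beta<1/2$. In each remaining coordinate, use a Dirichlet kernel with $\lceil t^{(1-\beta)/(d-2)}\rceil$ frequencies. The product is $m$-stationary, has $N\sim t$, and satisfies $S(k)\le C(1+\|k\|_\infty)^2N^{-\theta}$ with
\[
\theta=\beta\wedge\frac{1-\beta}{d-2}>\frac1d .
\]
Formula \eqref{eq:var} ends the proof. \qed

\end{document}
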